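# The Gradient Complexity of Monotone Strongly DR-Submodular Maximization Is the Cube Root of the Condition Number

Claude

*Autonomous unpublished manuscript*

## Abstract

A monotone, $L$-smooth and $\mu$-strongly DR-submodular function with curvature $c$ can be maximized over a convex set to within a factor $1-\frac ce$, with no additive error, using $\lceil\kappa\rceil$ gradient steps, where $\kappa=L/\mu$ (Sadeghi and Fazel, 2021). We determine, up to logarithmic factors, how many gradients this task requires. The analogy with concave optimization suggests $\sqrt\kappa$, but the answer is $\kappa^{1/3}$. We give a randomized algorithm that attains the ratio $1-\frac ce$ in expectation with $O(\kappa^{1/3}\log^4(2\kappa))$ gradients, in every dimension and over every compact convex constraint set. We then show that, for every $c\in(0,1]$, every randomized algorithm needs $\Omega(\kappa^{1/3}/\log^{5/3}\kappa)$ rounds of queries, even if it asks $\mathrm{poly}(\kappa)$ queries per round. As a consequence, for smooth monotone DR-submodular functions with $\mu=0$, the optimal additive error after $K$ gradients decays as $\tilde\Theta(1/K^3)$, compared with $O(1/K)$ for Frank-Wolfe methods.

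## 1 Introduction

Submodular set functions model diminishing returns: an item adds less to a large set than to a small one. Their continuous counterparts are the DR-submodular functions, whose partial derivatives can only decrease as the argument grows. These functions appear in budget allocation, revenue maximization and inference for probabilistic models (Bian et al., 2020). They are usually not concave, so algorithms aim for a fixed fraction of the optimal value $\mathrm{OPT}$.

For monotone objectives and convex constraints, the right fraction is known. Building on continuous greedy (Calinescu et al., 2011), Bian et al. (2017) gave a Frank-Wolfe method that reaches $(1-\frac1e)\mathrm{OPT}-\varepsilon$ with $O(1/\varepsilon)$ gradients. Projected gradient ascent guarantees the ratio $\frac12$ (Hassani et al., 2017), and it can be boosted to $1-\frac1e$ (Zhang et al., 2022). For curvature $c$, the optimal ratio is $1-\frac ce$. This was shown by Sviridenko et al. (2017) for set functions and by Pedramfar and Aggarwal (2026) for continuous functions with local oracles.

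The number of gradients needed to reach this ratio is much less understood. Sadeghi and Fazel (2021) studied the question for *strongly* DR-submodular functions, a class that includes the Motzkin–Straus formulation of the stability number. Their SDRFW algorithm reaches $(1-\frac ce)\mathrm{OPT}$ after $\lceil\kappa\rceil$ iterations, so the cost is bounded by a function of the condition number alone. To our knowledge, this bound has not been improved, and no lower bound in terms of $\kappa$ was known. The closest lower bound is due to Li et al. (2020). They showed that approaching $1-\frac1e$ for set functions takes polynomially many rounds, without reference to smoothness.

In strongly concave optimization, acceleration replaces $\kappa$ by $\sqrt\kappa$, and this is optimal for convergence to $\mathrm{OPT}$ (Nesterov, 2003). We show that reaching the approximation threshold obeys a different law.

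### 1.1 Contributions

- In Section 3, we introduce the Shifted Mirror Greedy (SMG) algorithm. It obtains the ratio $1-\frac ce$ in expectation with $\tilde O(\kappa^{1/3})$ gradients. The bound depends on nothing but $\kappa$.
- In Section 3.1, we deduce that $\tilde O(\varepsilon^{-1/3})$ gradients suffice for $(1-\frac ce)\mathrm{OPT}-\varepsilon$ when $\mu=0$.
- In Section 4, we prove that both bounds are optimal up to logarithmic factors. The lower bound allows randomization, parallel queries, infeasible queries and full knowledge of the constraint set.

The proofs are in the Appendix.

## 2 Preliminaries

**Notation.** We write $\preceq$ for the coordinatewise order and $\|\cdot\|$ for the Euclidean norm. The maximum $x\vee y$, the minimum $x\wedge y$ and the positive part $x^+$ are coordinatewise. The notations $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide polylogarithmic factors in their argument.

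The objective $f$ is continuously differentiable on a box $\mathcal X=[0,\bar x]\subset\mathbb R^n$ with $\bar x\succ0$. It is monotone ($\nabla f\succeq0$) and $f(0)=0$. The constraint set $\mathcal K\subseteq\mathcal X$ is nonempty, compact and convex. The point $x^*\in\mathcal K$ is a fixed comparator, for instance a maximizer. We put $r_{\mathcal K}=\max_{x\in\mathcal K}\langle\bar x,x\rangle$.

**Oracle model.** An algorithm knows $\mathcal X$, $\mathcal K$, $L$ and $\mu$. A query at $x\in\mathcal X$ returns $f(x)$ and $\nabla f(x)$. All properties of $f$ are assumed on $\mathcal X$. The analysis of SDRFW uses them at points of $\mathcal K+\mathcal K$. Our algorithm does not need $\mathcal K+\mathcal K\subseteq\mathcal X$, and our hard instances satisfy this inclusion.

**DR-submodular functions.** A function $\psi$ is DR-submodular if $x\preceq y$ implies $\nabla\psi(x)\succeq\nabla\psi(y)$. It is then concave along non-negative directions. If it is also monotone, then for $y,z\succeq0$ with $z$ and $z\vee y$ in its domain,
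$$\psi(z\vee y)\le\psi(z)+\langle\nabla\psi(z),y\rangle.\tag{1}$$

**Strongly DR-submodular functions.** A function $\psi$ is $\mu$-strongly DR-submodular if $\psi+\frac\mu2\|\cdot\|^2$ is DR-submodular. Concavity of this sum along $v\succeq0$ gives
$$\psi(z+v)\le\psi(z)+\langle\nabla\psi(z),v\rangle-\tfrac\mu2\|v\|^2.\tag{2}$$

**Smooth functions.** A function $\psi$ is $L$-smooth if $\psi(y)\ge\psi(x)+\langle\nabla\psi(x),y-x\rangle-\frac L2\|y-x\|^2$ for all $x,y$. By (2), $\kappa=L/\mu\ge1$. The second inequality below determines the geometry of our algorithm.

**Lemma 1.** *Let $\psi$ be DR-submodular and $L$-smooth on a full-dimensional box containing $x$ and $x+v$, where $v\succeq0$. Let $\Delta=\nabla\psi(x)-\nabla\psi(x+v)$. Then*
$$\|\Delta\|\le L\|v\|\qquad\text{and}\qquad\sum_i\Delta_i^{3/2}v_i^{1/2}\le L\sum_i\Delta_i^{1/2}v_i^{3/2}.$$

**Curvature.** The curvature $c_f$ is the least $c\in[0,1]$ with $\nabla f(\bar x)\succeq(1-c)\nabla f(0)$. As in Sviridenko et al. (2017) and Sadeghi and Fazel (2021), we separate a linear part:
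$$\ell=\nabla f(\bar x),\qquad g(x)=f(x)-\langle\ell,x\rangle.$$
If $f$ is $L$-smooth and $\mu$-strongly DR-submodular, then so is $g$, and
$$\nabla g(x)\succeq\mu(\bar x-x)\succeq 0.\tag{3}$$
Since $\langle\ell,x^*\rangle\ge(1-c_f)\langle\nabla f(0),x^*\rangle\ge(1-c_f)f(x^*)$, we have
$$(1-\tfrac1e)g(x^*)+\langle\ell,x^*\rangle\ge(1-\tfrac{c_f}e)f(x^*).\tag{4}$$

**Slack.** Continuous greedy rests on (1). We pay for discretization with the slack in this inequality,
$$\sigma(z)=g(z)+\langle\nabla g(z),x^*\rangle-g(z\vee x^*)\ge0.$$

**Lemma 2.** *Let $z\in\mathcal X$.*

*(a) If $z\preceq s\bar x$ with $s\in[0,1]$, then*
$$\tfrac\mu2(1-s)\|x^*\|^2\le\sigma(z)\le\langle\nabla g(z),x^*\rangle\le g(x^*)+\tfrac L2\|x^*\|^2.$$

*(b) If $0\preceq y\preceq z$ and $\mu y\preceq a\preceq\nabla g(z)$, then $\sigma(z)\ge\frac12\sum_i\sqrt{\mu a_iy_i}\,x_i^*$.*

*(c) If $\xi\succeq0$ and $z+\xi\in\mathcal X$, then $\sigma(z)\ge\langle\nabla g(z)-\nabla g(z+\xi),x^*\rangle-\langle\nabla g(z),\xi\rangle$.*

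## 3 Shifted Mirror Greedy (SMG) algorithm

Like continuous greedy, SMG moves from the origin with velocity in $\mathcal K$, so its position at time $t$ lies in $t\mathcal K$. It chooses the velocity by optimistic mirror ascent (Nemirovski, 2004; Chiang et al., 2012; Rakhlin and Sridharan, 2013). It weights $g$ and $\ell$ differently over time, following Feldman (2021).

The exponent $\frac13$ arises as follows. Use the regularizer $R(y)=\sum_i\sqrt{b_i}\,y_i^{3/2}$, where $b$ is the current gradient. Lemma 1 suggests that steps of length $h$ lose about $\sqrt L\,h^{3/2}R$ in total. Lemma 2(b) suggests that moving for time $T$ collects slack of about $\sqrt\mu\,T^{3/2}R$. These balance when $T/h\approx\kappa^{1/3}$.

Both estimates can fail when some partial derivatives fall quickly. To handle this, we also evaluate gradients at *shifted* points, which contain extra mass that never enters the solution. If the partial derivatives on the support of a shift fall quickly, the shift is worth more when added than when removed. The difference makes up for the loss. We use one shift $\xi$ for a whole time interval and another shift $\zeta_k$ for each step.

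Fix the constants
$$\epsilon_0=\frac1{500\kappa},\quad A=\Big\lceil\ln\frac1{\epsilon_0}\Big\rceil,\quad N=\lceil2\cdot10^4\kappa^{1/3}\rceil,\quad\rho=1-\frac1{3200},\quad J=3200A.$$

**Stages.** A stage starts from a point $w\in t\mathcal K$ and has a scale $T>0$ with $t+(A+3)T\le1$. Put
$$b=\nabla g(w)\succ0,\qquad h=\frac TN,\qquad\nu=\frac{\sqrt\mu\,T^{3/2}}{160}.$$
The stage lasts for the random time $\tau=T(2+\min\{E,A\})$, where $E$ is exponential with mean one. For $0\le k<(A+2)N$, define
$$Q(s)=\Pr[\tau>s],\quad W(s)=e^{t+s}Q(s),\quad I_k=[kh,(k+1)h),\quad W_k=\int_{I_k}W,\quad q_k=e\int_{I_k}Q.$$

For $y\succeq0$, write $\hat y_i=b_i^{1/4}y_i^{3/4}$, so that $R(y)=\|\hat y\|^2$. The Bregman divergence of $R$ is $D=\sum_iD_i$, where
$$D_i(y,v)=\hat y_i^2+\tfrac12\hat v_i^2-\tfrac32\sqrt{b_iv_i}\,y_i,\qquad\tfrac12(\hat y_i-\hat v_i)^2\le D_i(y,v)\le(\hat y_i-\hat v_i)^2.\tag{5}$$
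Both bounds are instances of the weighted AM–GM inequality.

**Passes.** A stage is attempted several times from the same point $w$. Each attempt is a *pass*, and it has a center $m\in\mathcal K$ that summarizes the earlier passes. On the box $[w,\bar x]$, the pass works with
$$\tilde g(x)=\tfrac12\big(g(x)+g(\iota(x))\big),\qquad\iota(x)_i=x_i+\xi_i\frac{\bar x_i-x_i}{\bar x_i-w_i},\qquad\xi_i=\frac{\nu\,m_i^{3/2}}{\sqrt{b_i}}.\tag{6}$$

> **Algorithm 1: Shifted Mirror Greedy (SMG)**
>
> 1. Set $w=0$, $t=0$ and $T=\epsilon_0$.
> 2. While $t<1-\epsilon_0$:
>    - Draw $\tau$. Independently draw $r\in\{0,\dots,J-1\}$ with probability proportional to $\rho^r$. Set $\theta=0$.
>    - Repeat $r+1$ times: set $m=\arg\max_{y\in\mathcal K}\langle\theta,y\rangle-200\nu R(y)$, compute $(z(\cdot),p)=\mathrm{Pass}(w,t,T,m)$, and set $\theta\leftarrow(\theta+p)/\rho$.
>    - Using the last path, set $w\leftarrow z(\tau)$ and $t\leftarrow t+\tau$. Then set $T\leftarrow\min\{2T,\frac{1-t}{A+3}\}$.
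> 3. Choose $y_\ell\in\arg\max_{y\in\mathcal K}\langle\ell,y\rangle$. Output the better of $w+(1-t)y_\ell$ and $\mathrm{Proj}_{\mathcal K}(\nabla f(0)/L)$.

> **Algorithm 2: $\mathrm{Pass}(w,t,T,m)$**
>
> 1. Set $z_0=w$, $v_0=m$ and $\omega_{0,i}=6$ for all $i$. Write $D^k=\sum_i\omega_{k,i}D_i$.
> 2. For $k=0,\dots,(A+2)N-1$:
>    - Set $\bar G_k=W_k\nabla\tilde g(z_k)+q_k\ell$ and $u_k=\arg\max_{y\in\mathcal K}\langle\bar G_k,y\rangle-32\nu D^k(y,v_k)$.
>    - Set $z_{k+1}=z_k+hu_k$, and $z(s)=z_k+(s-kh)u_k$ for $kh\le s\le(k+1)h$.
>    - Set $\Delta_k=\nabla\tilde g(z_k)-\nabla\tilde g(z_{k+1})$ and $\zeta_k=(24hu_k)\wedge\frac1L(\Delta_k-b/N)^+$.
>    - Draw $s_k\in I_k$ with density $W/W_k$. Set $G_k=\frac{W_k}2\big(\nabla\tilde g(z(s_k))+\nabla\tilde g(z(s_k)+\zeta_k)\big)+q_k\ell$.
>    - Set $v_{k+1}=\arg\max_{y\in\mathcal K}\langle G_k,y\rangle-32\nu D^k(y,v_k)$.
>    - Set $\omega_{k+1,i}=\omega_{k,i}-\Delta_{k,i}/b_i-Q(kh)/N$.
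> 3. Let $\bar u=\frac1N\sum_{k<N}u_k$. Return $z(\cdot)$ and the vector $p$ given by
> $$p_i=\sum_kG_{k,i}-\tfrac T{16}\big(b_i-\nabla_ig(w+\xi)\big)-5\nu\sqrt{\nabla_ig(z_{2N})\,\bar u_i}.$$

We measure progress by the usual potential of continuous greedy (Feldman, 2021; Du, 2022),
$$S(w,t)=e^tg(w)-(e^t-1)g(x^*)+e\langle\ell,w-tx^*\rangle.$$
The key lemma says that each pass produces an affine bound on its own loss, and that this bound is negative near a nonzero center. A pass that does badly therefore tells us where to move the center.

**Lemma 3.** *Fix a stage and a center $m\in\mathcal K$. The pass is well defined, and it determines an affine function $\Lambda$ with gradient $p$ that has the following properties.*

*(a) For every outcome of the pass and every $y\in\mathcal K$,*
$$\Lambda(y)\le200\nu D(y,m)-\tfrac\nu{16}R(y).$$

*(b) With $\Sigma=\int Q(s)\sigma(z(s))\,ds$,*
$$\mathbb E\,S(z(\tau),t+\tau)\ge S(w,t)-\tfrac T{16}\sigma(w)+\mathbb E\big[\tfrac3{16}\Sigma-\Lambda(x^*)\big].$$

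The random number of passes makes $\Lambda(x^*)$ negligible on average. The random duration lets each stage pay the term $\frac T{16}\sigma(w)$ of the next one. This gives our main result.

**Theorem 1.** *Let $f$ be monotone, $L$-smooth and $\mu$-strongly DR-submodular on $\mathcal X$, with $\mu>0$ and $f(0)=0$. Algorithm 1 always makes $O(\kappa^{1/3}\log^4(2\kappa))$ queries and returns a point $x\in\mathcal K$. For every $x^*\in\mathcal K$,*
$$\mathbb Ef(x)\ge(1-\tfrac1e)g(x^*)+\langle\ell,x^*\rangle\ge(1-\tfrac{c_f}e)f(x^*).$$

SDRFW needs $\lceil\kappa\rceil$ iterations for this ratio. It is deterministic, whereas Theorem 1 holds in expectation. A step of SDRFW is a Euclidean projection onto $\mathcal K$. A step of SMG uses six gradients and two Bregman projections, each of which maximizes an explicit separable concave function over $\mathcal K$. We have not optimized the constants, and we make no claim about practical running time.

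### 3.1 The DR-submodular setting

Adding a small concave quadratic to the objective extends Theorem 1 to $\mu=0$.

**Corollary 1.** *Let $f$ be monotone, $L$-smooth and DR-submodular, with $f(0)=0$. For every $\varepsilon>0$, $\tilde O\big((1+Lr_{\mathcal K}/\varepsilon)^{1/3}\big)$ queries suffice to find $x\in\mathcal K$ with $\mathbb Ef(x)\ge(1-\frac{c_f}e)\mathrm{OPT}-\varepsilon$.*

On the unit cube, $r_{\mathcal K}$ is the largest $\ell_1$ norm of a feasible point. For a $0/1$ polytope containing the origin, it is at most $\mathrm{diam}(\mathcal K)^2$. On such sets, the error $O(L\,\mathrm{diam}(\mathcal K)^2/K)$ of Bian et al. (2017) after $K$ gradients improves to $\tilde O(L\,\mathrm{diam}(\mathcal K)^2/K^3)$.

## 4 A matching lower bound

An algorithm works in *rounds* if the queries of each round depend only on its random choices and on the answers of earlier rounds. A sequential algorithm asks one query per round.

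**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $a\ge1$, $c\in(0,1]$ and $\kappa\ge C$. There are a down-closed polytope $\mathcal K\subseteq[0,1]^n$ with $n=\kappa^{O(a)}$ and a number $\mu>0$ for which the following holds.*

*Suppose a randomized algorithm makes at most $\kappa^a$ queries in at most*
$$\frac{\kappa^{1/3}}{Ca\log^{5/3}\kappa}$$
*rounds, and outputs $x\in\mathcal K$. Then there is a monotone, $\mu$-strongly DR-submodular and $\kappa\mu$-smooth function $f$ on $\mathcal X=[0,2]^n$, with $f(0)=0$ and curvature $c$, such that*
$$\mathbb Ef(x)\le(1-\tfrac ce)\mathrm{OPT}-3\mu r_{\mathcal K}.$$

Theorems 1 and 2 show that the number of queries needed for the ratio $1-\frac ce$ is $\tilde\Theta(\kappa^{1/3})$. The same is true of the number of rounds, when $\mathrm{poly}(\kappa)$ queries are allowed. Taking $\varepsilon=\mu r_{\mathcal K}$ gives $Lr_{\mathcal K}/\varepsilon=\kappa$, so Corollary 1 is also optimal up to logarithmic factors.

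The hard instance has $d$ levels. Each level is a $1-\frac1e$ instance with a hidden optimum, in the style of Vondrák (2013) and Harshaw et al. (2019). Feasible points are dominated by mixtures of paths through the levels, and mass is penalized where it leaves a hidden path. One round reveals only $O(a\log\kappa)$ levels of that path. Until the whole path is known, the penalty is $\Omega(1/d)$, which exceeds everything that strong DR-submodularity can recover.

Hiding successive layers goes back to Balkanski and Singer (2018), and Li et al. (2020) combined layers with penalties. The new points here are the path constraint, which keeps the penalty from being averaged away, and a condition number of only $\tilde O(d^3)$.

## 5 Conclusion and future work

We have shown that $\tilde\Theta((L/\mu)^{1/3})$ gradients are necessary and sufficient for the ratio $1-\frac ce$ in monotone strongly DR-submodular maximization. Without the strong DR property, the optimal rate is $\tilde\Theta(1/K^3)$.

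Several questions remain. We do not know the correct logarithmic factors, or whether a deterministic method can match Theorem 1. Our lower bound uses a specially designed polytope, so simple sets such as the cardinality polytope may admit faster methods. It is also open whether the cube root is attainable when $\mathcal K$ is accessed through one Euclidean projection per step.

# Appendix

## Missing proofs

### Proof of Lemma 1

Mollification preserves both hypotheses in the interior of the box, and both conclusions pass to limits. So we may assume that $\psi$ is $C^2$.

The matrix $H=-\int_0^1\nabla^2\psi(x+sv)\,ds$ is symmetric and entrywise non-negative, and its largest eigenvalue is at most $L$. Since $|y^THy|\le|y|^TH|y|$ for all $y$, its operator norm is at most $L$. The first claim follows from $\Delta=Hv$.

For the second claim, restrict all sums to the indices with $\Delta_iv_i>0$. This set contains $i$ and $j$ whenever $\pi_{ij}:=H_{ij}v_iv_j>0$. Put $\alpha_i=(\Delta_i/v_i)^{1/4}$, so that $\sum_j\pi_{ij}=v_i^2\alpha_i^4$. We must show that $X\le LY$, where
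$$X=\sum_iv_i^2\alpha_i^6=\sum_{i,j}\pi_{ij}\alpha_i^2,\qquad Y=\sum_jv_j^2\alpha_j^2=\sum_{i,j}\pi_{ij}\alpha_j^{-2}.$$
By Cauchy–Schwarz,
$$X^2\le\Big(\sum_{i,j}\pi_{ij}\alpha_i^3\alpha_j\Big)\Big(\sum_{i,j}\pi_{ij}\frac{\alpha_i}{\alpha_j}\Big).$$
The first factor equals $\sum_{i,j}H_{ij}(v_i\alpha_i^3)(v_j\alpha_j)$, which is at most $L\sqrt{XY}$. The second is at most $\sqrt{XY}$, again by Cauchy–Schwarz. Hence $X^2\le LXY$. ∎

### Proof of Lemma 2

Applying (2) with $v=(x^*-z)^+$ gives $\sigma(z)\ge\sum_i\sigma_i$, where
$$\sigma_i=\nabla_ig(z)\min\{z_i,x_i^*\}+\tfrac\mu2\big((x_i^*-z_i)^+\big)^2.$$

(a) By (3), $\nabla_ig(z)\ge\mu(1-s)x_i^*$. With $y_i=\min\{z_i,x_i^*\}$, this gives
$$\sigma_i\ge\mu(1-s)\big(x_i^*y_i+\tfrac12(x_i^*-y_i)^2\big)\ge\tfrac\mu2(1-s)(x_i^*)^2.$$
The second inequality of (a) holds because $g(z\vee x^*)\ge g(z)$. The third follows from $\nabla g(z)\preceq\nabla g(0)$ and smoothness at $0$.

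(b) If $x_i^*\le2z_i$, then $\sigma_i\ge\frac12a_ix_i^*\ge\frac12\sqrt{\mu a_iy_i}\,x_i^*$. Otherwise, $\sigma_i\ge a_iy_i+\frac\mu8(x_i^*)^2\ge\frac1{\sqrt2}\sqrt{\mu a_iy_i}\,x_i^*$.

(c) By monotonicity, (1) at $z+\xi$, and concavity along $\xi$,
$$g(z\vee x^*)\le g((z+\xi)\vee x^*)\le g(z)+\langle\nabla g(z),\xi\rangle+\langle\nabla g(z+\xi),x^*\rangle.\qquad∎$$

### Proof of Lemma 3

**The pass is well defined.** By convexity, $z(s)\in(t+s)\mathcal K$. Since $s\le(A+2)T$, we have $z(s)\preceq(1-T)\bar x$, and (3) gives
$$\nabla g(z(s))\succeq\mu T\bar x,\qquad\text{in particular}\qquad b\succeq\mu T\bar x.\tag{7}$$
Thus $\xi\preceq T\bar x/160\preceq\bar x-w$. So $\iota$ is affine, its Jacobian is diagonal with entries in $[0,1]$, and $x\preceq\iota(x)\preceq(x+\xi)\wedge\bar x$ on $[w,\bar x]$. On this box, $\tilde g$ is therefore DR-submodular and $L$-smooth, with $0\preceq\nabla\tilde g\preceq b$. The points $z(s)+\zeta_k$ lie in the box because $24h\le T$.

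Put
$$\eta_{k,i}=\omega_{k,i}-\omega_{k+1,i}=\Delta_{k,i}/b_i+Q(kh)/N\ge0.$$
Telescoping gives $\sum_k\Delta_{k,i}\le b_i$. Also, $\sum_kQ(kh)/N\le2+\frac1{N(1-e^{-1/N})}\le4$. Hence
$$\sum_k\eta_{k,i}\le5,\qquad\omega_{k,i}\ge1+\eta_{k,i}.\tag{8}$$
Finally, $T\le\frac14$ and $W_k\le3hQ(kh)$, and $W$ varies by a factor of at most $e^{1/N}\le2$ on each $I_k$.

**One step.** For $s\in I_k$, define
$$\phi_k(s)=\tilde g(z(s)+\zeta_k)-\tilde g(z(s)),\qquad\Theta_k(s)=\nabla\tilde g(z(s))-\nabla\tilde g(z(s)+\zeta_k)\succeq0,$$
$$a_k(s)=\nabla\tilde g(z(s))-\tfrac12\Theta_k(s),\qquad Z_k=\langle(\Delta_k-b/N)^+,\zeta_k\rangle,\qquad P_k(s)=\tfrac14\langle\Theta_k(s),u_k\rangle+\frac{Z_k}{16h}.$$
Then $G_k=W_ka_k(s_k)+q_k\ell$. In the next lemma, $P_k$ is the part of the prediction error that the regularizer does not absorb. Part (ii) shows that the shift $\zeta_k$ pays for it.

**Lemma 4.** *Let $B_k=\sum_i(\Delta_{k,i}/b_i+1/N)\hat u_{k,i}^2$.*

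*(i) For all $s\in I_k$ and $y\succeq0$,*
$$\langle\nabla\tilde g(z_k)-a_k(s),u_k-y\rangle\le P_k(s)+20\sqrt{Lh}\,\big(\|\hat u_k-\hat y\|^2+B_k\big).$$

*(ii) We have*
$$\int_{I_k}WP_k\le\frac12\int_{I_k}W\big(\langle\Theta_k,u_k\rangle-\phi_k\big).$$

*Proof.* We drop the index $k$ and write $\tilde\Delta=(\Delta-b/N)^+$. The definition of $\zeta$ gives $L\|\zeta\|^2\le Z$ and $\langle\Delta,\zeta\rangle=Z+\langle b,\zeta\rangle/N$.

(i) Put $d=(u-y)^+\preceq u$ and $V=\sum_{i:u_i>0}\sqrt{b_i/u_i}\,d_i^2$. If $y_i<u_i$, concavity gives $u_i^{3/4}-y_i^{3/4}\ge\frac34u_i^{-1/4}d_i$. Hence $V\le2\|\hat u-\hat y\|^2$.

We have $0\preceq\nabla\tilde g(z_k)-a(s)\preceq\Delta+\frac12\Theta$. So the left side of (i) is at most
$$\langle\Delta\wedge(b/N),d\rangle+\langle\tilde\Delta,d\rangle+\tfrac12\langle\Theta,d\rangle.\tag{9}$$
Indices with $u_i=0$ contribute nothing, and we ignore them.

For the first term, use $\min\{\Delta_i,b_i/N\}\le\Delta_i^{3/4}(b_i/N)^{1/4}$, then Cauchy–Schwarz, then Lemma 1 with $v=hu$:
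$$\langle\Delta\wedge(b/N),d\rangle\le\Big(\frac V{\sqrt N}\sum_i\Delta_i^{3/2}u_i^{1/2}\Big)^{1/2}\le\Big(LhV\sum_i\sqrt{\frac{\Delta_i}{Nb_i}}\,\hat u_i^2\Big)^{1/2}\le\sqrt{LhVB}\le\sqrt{Lh}\,(V+B).$$

For the other two terms, let $\mathcal I=\{i:Lhu_i\le b_i\}$. For $i\in\mathcal I$, we have $Lh\le\sqrt{Lh}\sqrt{b_i/u_i}$ and
$$\tilde\Delta_id_i\le\frac{\tilde\Delta_i\zeta_i}{24h}+6Lhd_i^2,\qquad\Theta_id_i\le\frac{\Theta_i^2}{24Lh}+6Lhd_i^2.$$
The second inequality is AM–GM. The first is AM–GM if $\zeta_i=\tilde\Delta_i/L$, and it follows from $d_i\le u_i$ if $\zeta_i=24hu_i$.

For $i\notin\mathcal I$, we have $b_i\le\sqrt{Lh\,b_iu_i}$. Together with $\Theta_i\le b_i$, this gives
$$\tilde\Delta_id_i\le\Delta_iu_i\le\sqrt{Lh}\,\frac{\Delta_i}{b_i}\hat u_i^2,\qquad\Theta_id_i\le\frac{\Theta_iu_i}2+\frac{\Theta_id_i^2}{2u_i}\le\frac{\Theta_iu_i}2+\sqrt{Lh}\sqrt{\frac{b_i}{u_i}}\,d_i^2.$$
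By Lemma 1, $\|\Theta\|^2\le L^2\|\zeta\|^2\le LZ$. Summing over $i$, we obtain
$$\langle\tilde\Delta,d\rangle\le\frac Z{24h}+\sqrt{Lh}\,(6V+B),\qquad\langle\Theta,d\rangle\le\frac Z{24h}+\frac12\langle\Theta,u\rangle+6\sqrt{Lh}\,V.$$
So (9) is at most $P(s)+\sqrt{Lh}\,(10V+2B)$, which proves (i).

(ii) We have $\phi'=-\langle\Theta,u\rangle$ and $0\le\phi\le\langle b,\zeta\rangle$. Bound $\phi$ from below at the start of the step by smoothness, and from above at the end by concavity along $\zeta$. This gives
$$\int_{I_k}\langle\Theta,u\rangle\ge\langle\nabla\tilde g(z_k),\zeta\rangle-\frac L2\|\zeta\|^2-\langle\nabla\tilde g(z_{k+1}),\zeta\rangle\ge\frac Z2+\frac{\langle b,\zeta\rangle}N.$$
Let $\bar W=\sup_{I_k}W$, so that $W\ge\bar W/2$ on $I_k$. The right side of (ii) minus its left side is
$$\int_{I_k}W\Big(\frac14\langle\Theta,u\rangle-\frac\phi2-\frac Z{16h}\Big)\ge\bar W\Big(\frac Z{16}+\frac{\langle b,\zeta\rangle}{8N}-\frac h2\langle b,\zeta\rangle-\frac Z{16}\Big).$$
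This is non-negative because $h\le\frac1{4N}$. ∎

**The function $\Lambda$.** Define
$$\Gamma(y)=\tfrac12\langle\nabla g(w+\xi)-3\nabla g(z_{2N}),\xi\rangle+\tfrac T{16}\big(\langle b-\nabla g(w+\xi),y\rangle-\langle b,\xi\rangle\big)+5\nu\sum_i\sqrt{\nabla_ig(z_{2N})\bar u_i}\,y_i,$$
$$\Lambda(y)=\sum_k\big(\langle G_k,y-u_k\rangle-W_kP_k(s_k)\big)-\Gamma(y).$$
The function $\Lambda$ is affine, and its gradient is $p$.

**Proof of (a).** Fix $y\in\mathcal K$. Put $U_i=\frac1N\sum_{k<N}(\hat y_i-\hat u_{k,i})^2$ and $U=\sum_iU_i$. The optimality conditions for $v_{k+1}$ and $u_k$, with the three-point identity for Bregman divergences, give
$$\langle G_k,y-v_{k+1}\rangle\le32\nu\big(D^k(y,v_k)-D^k(y,v_{k+1})-D^k(v_{k+1},v_k)\big),$$
$$\langle\bar G_k,v_{k+1}-u_k\rangle\le32\nu\big(D^k(v_{k+1},v_k)-D^k(v_{k+1},u_k)\big).$$
The choice of $N$ ensures that $60\sqrt L\,h^{3/2}\le\nu/160$. So Lemma 4(i) and $W_k\le3hQ(kh)$ give
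$$\langle\bar G_k-G_k,u_k-v_{k+1}\rangle\le W_kP_k(s_k)+\frac\nu{160}\Big(\|\hat u_k-\hat v_{k+1}\|^2+\sum_i\eta_{k,i}\hat u_{k,i}^2\Big).$$
The left sides of these three inequalities add up to $\langle G_k,y-u_k\rangle$.

Next, $D^k(y,v_{k+1})=D^{k+1}(y,v_{k+1})+\sum_i\eta_{k,i}D_i(y,v_{k+1})$. By (5) and (8),
$$\sum_i\eta_{k,i}D_i(y,v_{k+1})+D^k(v_{k+1},u_k)\ge\frac12\|\hat u_k-\hat v_{k+1}\|^2+\frac14\sum_i\eta_{k,i}(\hat y_i-\hat u_{k,i})^2.$$
Using also $\hat u_{k,i}^2\le2(\hat y_i-\hat u_{k,i})^2+2\hat y_i^2$, we get
$$\langle G_k,y-u_k\rangle-W_kP_k(s_k)\le32\nu\big(D^k(y,v_k)-D^{k+1}(y,v_{k+1})\big)+\nu\sum_i\eta_{k,i}\Big(\frac{\hat y_i^2}{80}-4(\hat y_i-\hat u_{k,i})^2\Big).$$
We sum over $k$, using (8) and the fact that $\eta_{k,i}\ge1/N$ for $k<N$:
$$\Lambda(y)+\Gamma(y)\le192\nu D(y,m)+\tfrac\nu{16}R(y)-4\nu U.\tag{10}$$

It remains to bound $\Gamma$ from below. Put
$$\alpha_i=\frac{\nabla_ig(z_{2N})}{b_i}\in[0,1],\qquad\beta_i=\frac{\nabla_ig(w+\xi)}{b_i}\in[0,1],\qquad\delta_i=(\hat y_i-\hat m_i)^2.$$
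We have $b_i\xi_i=\nu\hat m_i^2$ and $\frac12\hat y_i^2-\delta_i\le\hat m_i^2\le2\hat y_i^2+2\delta_i$. Coordinate $i$ contributes to the three terms of $\Gamma(y)$ as follows.

- To the first term it contributes $\frac\nu2(\beta_i-3\alpha_i)\hat m_i^2\ge\nu\big((\frac{\beta_i}4-3\alpha_i)\hat y_i^2-\frac72\delta_i\big)$.
- By (7), $\frac T{16}b_iy_i\ge\nu\hat y_i^2$. So to the second term it contributes at least $\nu\big((1-\beta_i-\frac18)\hat y_i^2-\frac18\delta_i\big)$.
- By concavity of the square root and (5), $\sqrt{b_i\bar u_i}\,y_i\ge\frac1N\sum_{k<N}\sqrt{b_iu_{k,i}}\,y_i\ge\frac23(\hat y_i^2-U_i)$. Since $\sqrt{\alpha_i}\ge\alpha_i$, to the third term it contributes at least $\frac{10}3\nu(\alpha_i\hat y_i^2-U_i)$.

The total coefficient of $\nu\hat y_i^2$ is $\frac78-\frac34\beta_i+\frac13\alpha_i\ge\frac18$. Since $\sum_i\delta_i\le2D(y,m)$, we obtain
$$\Gamma(y)\ge\tfrac\nu8R(y)-8\nu D(y,m)-4\nu U.$$
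Subtracting this from (10) proves (a).

**Proof of (b).** Let $z\in[w,\bar x]$. Apply (1) to $g\circ\iota$, and note that $g(\iota(z\vee x^*))\ge g(z\vee x^*)\ge g(x^*)$. With the definition of $\sigma$, this gives
$$\tilde g(z)+\langle\nabla\tilde g(z),x^*\rangle\ge g(x^*)+\tfrac12\sigma(z).$$
For $s\in I_k$, average this inequality over the points $z(s)$ and $z(s)+\zeta_k$, and drop the slack at the second point. After rearranging,
$$\tilde g(z(s))+\langle\nabla\tilde g(z(s)),u_k\rangle-g(x^*)\ge\tfrac14\sigma(z(s))+\langle a_k(s),u_k-x^*\rangle+\tfrac12\big(\langle\Theta_k(s),u_k\rangle-\phi_k(s)\big).\tag{11}$$

Let $\tilde S(s)=S(z(s),t+s)+e^{t+s}(\tilde g-g)(z(s))$. On $I_k$, its derivative is $e^{t+s}$ times the left side of (11), plus $e\langle\ell,u_k-x^*\rangle$. Since $\tau$ is independent of the pass, $\mathbb E_\tau\tilde S(\tau)-\tilde S(0)=\int Q\tilde S'$. By (11), Lemma 4(ii) and $W\ge Q$, this is at least
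$$\frac14\Sigma+\sum_k\Big(\Big\langle\int_{I_k}Wa_k+q_k\ell,\;u_k-x^*\Big\rangle+\int_{I_k}WP_k\Big).$$
The vectors $z_k$, $u_k$ and $\zeta_k$ are fixed before $s_k$ is drawn. So the $k$-th summand is the conditional expectation of $\langle G_k,u_k-x^*\rangle+W_kP_k(s_k)$. Hence
$$\mathbb E\tilde S(\tau)-\tilde S(0)\ge\mathbb E\big[\tfrac14\Sigma-\Lambda(x^*)-\Gamma(x^*)\big].\tag{12}$$

We now account for the three terms of $\Gamma(x^*)$.

- We have $\iota(w)=w+\xi$, $\iota(x)\preceq x+\xi$ and $z(\tau)\succeq z_{2N}$. Therefore $(\tilde g-g)(w)\ge\frac12\langle\nabla g(w+\xi),\xi\rangle$ and $(\tilde g-g)(z(\tau))\le\frac12\langle\nabla g(z_{2N}),\xi\rangle$. Since $1\le e^t\le e^{t+\tau}\le3$, the increase in $S$ exceeds the increase in $\tilde S$ by at least the first term.
- By Lemma 2(c), the second term is at most $\frac T{16}\sigma(w)$.
- For $s\in[T,2T]$, apply Lemma 2(b) at $z(s)$ with $y=T\bar u=z_N-w$ and $a=\nabla g(z_{2N})$. The hypothesis $\mu y\preceq a$ holds by (7). Since $Q=1$ on this interval, the third term is at most $\frac{10\nu}{\sqrt\mu\,T^{3/2}}\int_T^{2T}\sigma(z(s))\,ds\le\frac1{16}\Sigma$.

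Substituting these bounds into (12) proves (b). ∎

### Proof of Theorem 1

**Number of queries.** The condition $t+(A+3)T\le1$ holds initially and is preserved by the update of $T$. The scale doubles during the first $O(A)$ stages. Once $T=\frac{1-t}{A+3}$, this equality holds in all later stages, and each of them multiplies $1-t$ by at most $1-\frac2{A+3}$.

So there are always $O(A^2)$ stages. Each has $O(A)$ passes of $O(AN)$ steps, for $O(NA^4)$ queries in total. Both candidates for the output lie in $\mathcal K$.

**The nearly linear case.** Let $x^0=\mathrm{Proj}_{\mathcal K}(\nabla f(0)/L)$. This point maximizes $\langle\nabla f(0),y\rangle-\frac L2\|y\|^2$ over $\mathcal K$. By smoothness and concavity along $x^*$, we get $f(x^0)\ge f(x^*)-\frac L2\|x^*\|^2$.

If $g(x^*)\ge\frac32L\|x^*\|^2$, then $f(x^0)\ge f(x^*)-\frac13g(x^*)$, and the theorem follows. We assume the opposite inequality from now on. Lemma 2(a) then gives
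$$\sigma(z)\le\langle\nabla g(z),x^*\rangle\le2L\|x^*\|^2\qquad\text{for all }z\in\mathcal X.\tag{13}$$

**The passes of one stage.** Condition on the start $(w,t,T)$ of a stage. We may imagine that all $J$ passes are run, with centers $m_j$ and functions $\Lambda_j$, and that $r$ and $\tau$ are drawn afterwards. Define $H_0=0$ and $H_{j+1}=(H_j+\Lambda_j)/\rho$. The gradient of $H_j$ is the vector $\theta$ used to choose $m_j$.

We claim that $H_j\le200\nu R$ on $\mathcal K$. This is clear for $j=0$. Suppose it holds for $j$. The function $H_j-200\nu R$ has a non-positive maximum at $m_j$, so first-order optimality gives
$$H_j(y)-200\nu R(y)\le-200\nu D(y,m_j)\qquad\text{for all }y\in\mathcal K.$$
Adding Lemma 3(a) yields $H_j+\Lambda_j\le(200-\frac1{16})\nu R=200\rho\nu R$. This proves the claim.

Since $\rho^J\le\epsilon_0$, it follows that
$$\sum_{j<J}\rho^j\Lambda_j(x^*)=\rho^JH_J(x^*)\le200\epsilon_0\nu R(x^*).$$
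By AM–GM and (13),
$$200\nu R(x^*)\le\tfrac58T\big(\langle b,x^*\rangle+\mu\|x^*\|^2\big)\le2TL\|x^*\|^2.$$
As $\sum_{j<J}\rho^j\ge1$, the selected pass satisfies
$$\mathbb E\Lambda_r(x^*)\le2\epsilon_0TL\|x^*\|^2.\tag{14}$$

**From one stage to the next.** Let $(w',t',T')$ be the state after the stage, and let $\Sigma$ refer to the selected pass. The duration $\tau$ has density $Q/T$ on $(2T,(A+2)T)$, and an atom of mass $e^{-A}\le\epsilon_0$ at the right end. Since $T'\le2T$, (13) gives
$$\mathbb E\big[\tfrac{T'}{16}\sigma(w')\big]\le\tfrac18\mathbb E\Sigma+\tfrac14\epsilon_0TL\|x^*\|^2.$$
Moreover, $\Sigma=\mathbb E_\tau\int_0^\tau\sigma(z(s))\,ds$. So Lemma 2(a) gives
$$\mathbb E\Sigma\ge\frac\mu2\|x^*\|^2\,\mathbb E\int_t^{t'}(1-s)\,ds.$$
Put $\Phi(w,t,T)=S(w,t)-\frac T{16}\sigma(w)$. Combining these two bounds with Lemma 3(b) and (14), we obtain
$$\mathbb E\Phi(w',t',T')\ge\Phi(w,t,T)+\frac\mu{32}\|x^*\|^2\,\mathbb E\int_t^{t'}(1-s)\,ds-3\epsilon_0TL\|x^*\|^2.$$

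**Summing over the stages.** Initially $\Phi\ge-\frac18\epsilon_0L\|x^*\|^2$. The number of stages is bounded, and their scales add up to at most $\frac12$ because $\tau\ge2T$. The final state $(w,t)$ has $t\ge1-\epsilon_0$. Since $S\ge\Phi$,
$$\mathbb ES(w,t)\ge\Big(\frac\mu{64}(1-\epsilon_0^2)-\frac{13}8\epsilon_0L\Big)\|x^*\|^2.$$

Let $x^1=w+(1-t)y_\ell$. Then
$$ef(x^1)\ge e^tg(w)+e\langle\ell,w\rangle+e(1-t)\langle\ell,x^*\rangle=S(w,t)+(e^t-1)g(x^*)+e\langle\ell,x^*\rangle.$$
Also, $(e-e^t)g(x^*)\le\frac32e\epsilon_0L\|x^*\|^2$. Therefore
$$e\,\mathbb Ef(x^1)-(e-1)g(x^*)-e\langle\ell,x^*\rangle\ge\Big(\frac\mu{64}(1-\epsilon_0^2)-6\epsilon_0L\Big)\|x^*\|^2.$$
The right side is non-negative because $\epsilon_0L=\mu/500$. This is the first inequality of the theorem, and the second is (4). ∎

### Proof of Corollary 1

If $r_{\mathcal K}=0$, then $\mathcal K=\{0\}$ and there is nothing to prove. Otherwise, put $\mu=\varepsilon/r_{\mathcal K}$ and add the term $\mu(\langle\bar x,x\rangle-\frac12\|x\|^2)$ to $f$.

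This term is monotone, takes values in $[0,\varepsilon]$ on $\mathcal K$, and has zero gradient at $\bar x$. The new objective is therefore monotone, $\mu$-strongly DR-submodular and $(L+\mu)$-smooth, with the same vector $\ell$. Its condition number is $1+Lr_{\mathcal K}/\varepsilon$. Apply Theorem 1 to it, with a maximizer of $f$ as the comparator. This gives $\mathbb Ef(x)+\varepsilon\ge(1-\frac1e)g(x^*)+\langle\ell,x^*\rangle$, and (4) completes the proof. ∎

### Proof of Theorem 2

The notation in this proof is independent of Section 3.

**Parameters.** For an integer $d\ge1$, put $\delta=\frac1{100d}$ and $\bar s=2\ln(1/\delta)$. Let $p$ be the power of $\frac12$ with $\frac\delta{4\bar s}<p\le\frac\delta{2\bar s}$. Choose the largest $d$ for which
$$1+\frac{54}{p^2\delta}\le\kappa.$$
Then $d=\Theta(\kappa^{1/3}/\log^{2/3}\kappa)$. Put $M=8\bar s/(p\delta^2)$, and let $k$ be the least integer with $2^k\ge2(\kappa^a+1)dM/\delta$. Then $k=O(a\log\kappa)$. It suffices to prove the bound for algorithms with fewer than $d/k$ rounds.

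**The polytope.** Identify $\{0,1\}^k$ with the field $\mathbb F$ of order $2^k$. Fix $H\subset\mathbb F$ with $|H|=p2^k$. For $\gamma\in\mathbb F$, let
$$A_\gamma=\{(\alpha,\beta)\in\mathbb F^2:\alpha\gamma+\beta\in H\}.$$
Under the uniform measure on $\mathbb F^2$, these sets have measure $p$ and are pairwise independent.

The coordinates are the pairs $(j,y)$, with a level $j\in\{1,\dots,d\}$ and $y\in\mathbb F^2\times\mathbb F^2$. Thus $n=16^kd$. Put $B=16^kp^2$. The *mass* of $x$ on a set $Y$ at level $j$ is $x_j(Y)=\frac1B\sum_{y\in Y}x_{j,y}$.

For $\theta\in\{0,1\}^d$, let $\gamma_j=(\theta_{j-k+1},\dots,\theta_j)\in\mathbb F$, where $\theta_i=0$ for $i\le0$. Let $\gamma_j'$ be $\gamma_j$ with its last bit flipped. For $\pi\in\mathbb F$, let $o^{\theta,\pi}$ be the $0/1$ vector whose support at level $j$ is $A_{\gamma_j}\times A_\pi$. This vector has mass one at each level.

Let $\mathcal K$ consist of all $x\succeq0$ that are dominated by a convex combination of the vectors $o^{\theta,\pi}$. With $\mathcal X=[0,2]^n$, we have $r_{\mathcal K}=2dB$.

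**The objective.** Draw $\theta$ and $\pi$ uniformly and independently. Let $s_j$ be the total mass of $x$ at level $j$, and split it over three disjoint sets:
$$u_j=x_j(A_{\gamma_j}\times A_\pi),\qquad z_j=x_j\big((A_{\gamma_j'}\setminus A_{\gamma_j})\times\mathbb F^2\big),\qquad r_j=s_j-u_j-z_j.$$
Define
$$\Psi(y)=\int_0^y\min\Big\{1,\frac{(v-\delta)^+}\delta\Big\}\,dv,\qquad E_1(u)=\begin{cases}e^{-u}&u\le\delta,\\e^{-\delta}(1+\delta-u)^+&u\ge\delta.\end{cases}$$
The function $\Psi$ is convex and vanishes on $[0,\delta]$. It satisfies $0\le\Psi'\le1$ and $\Psi(y)\ge y-2\delta$. Put
$$E(u,z,r)=E_1(u)\,e^{-z+\Psi(z)/2}\,e^{-r},\qquad\varphi=\Psi(1)-\Psi(E).$$
With $\mu_0=\delta/(2dB)$, the objective is
$$f(x)=cf_1(x)+(1-c)\langle\nabla f_1(0),x\rangle,\qquad f_1(x)=\frac1d\sum_{j=1}^d\varphi(u_j,z_j,r_j)+\mu_0\sum_i\Big(2x_i-\frac{x_i^2}2\Big).$$

**The objective is in the required class.** The three factors of $E$ are non-negative, convex and non-increasing. The only kink of $E_1$ lies in the open set $\{E<\delta\}$, where $\varphi$ is constant. So $\varphi$ is $C^1$, and each of its partial derivatives is a product of non-negative non-increasing functions. Hence $f_1$ is monotone and $\mu_0$-strongly DR-submodular, with $f_1(0)=0$.

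The gradient of $\varphi$ is Lipschitz. Almost everywhere,
$$-\nabla^2\varphi=\Psi'(E)\nabla^2E+\Psi''(E)\nabla E\nabla E^T.$$
We have $|E_u|\le1$ and $|E_z|,|E_r|\le E\le1$. All second derivatives of $E$ are at most $1$ in absolute value, except that $E_{zz}\le1+\frac1{2\delta}$. Also, $\Psi''\le1/\delta$ and $\Psi''(E)E\le2$. It follows that $|\varphi_{uu}|,|\varphi_{zz}|\le3/\delta$, and that the other second derivatives of $\varphi$ are at most $3$ in absolute value.

The gradients of $u_j$, $z_j$ and $r_j$ have squared norms at most $\frac1B$, $\frac1{pB}$ and $\frac1{p^2B}$. Since $p\le\delta$, each of the nine terms in the Hessian of $\varphi(u_j,z_j,r_j)$ has norm at most $\frac3{p^2B}$. Different levels use disjoint coordinates. So $f_1$ is smooth with constant
$$\mu_0+\frac{27}{dp^2B}=\mu_0\Big(1+\frac{54}{p^2\delta}\Big)\le\kappa\mu_0.$$

Finally, $\nabla f_1(0)=\frac{1+\delta}{dB}\mathbf 1$ and $\nabla f_1(\bar x)=0$. Thus $f$ has curvature $c$ and all the stated properties with $\mu=c\mu_0$. Note that $\mu r_{\mathcal K}=c\delta$.

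On $\mathcal K$, the quadratic term of $f_1$ lies in $[0,\delta]$, and $f_1(x)\le\langle\nabla f_1(0),x\rangle\le1+\delta$. At $o^{\theta,\pi}$, every level has $E=\delta e^{-\delta}$, so $f_1(o^{\theta,\pi})\ge\Psi(1)\ge1-2\delta$. Consequently,
$$\mathrm{OPT}\ge c(1-2\delta)+(1-c)(1+\delta)=1+(1-3c)\delta.\tag{15}$$

**One query tests few sets.** Fix $x\in\mathcal X$ and a level $j$ with $s_j\le\bar s$. Regard $x_{j,\cdot}$ as a random variable $X$ under the uniform measure. Then $x_j(Y)=p^{-2}\mathbb E[X1_Y]$ and $\mathbb EX^2\le2\mathbb EX\le2p^2\bar s$.

The functions $1_{A_\gamma\times\mathbb F^2}-p$ are orthogonal and have squared norm at most $p$. Bessel's inequality gives
$$\sum_\gamma\big(x_j(A_\gamma\times\mathbb F^2)-ps_j\big)^2\le\frac{2\bar s}p.$$
Since $ps_j\le\delta/2$, at most $M$ values of $\gamma$ satisfy $x_j(A_\gamma\times\mathbb F^2)\ge\delta$. By symmetry, at most $M$ values of $\pi$ satisfy $x_j(\mathbb F^2\times A_\pi)\ge\delta$.

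**A reference run.** Put $\varphi^\circ(s,z)=\Psi(1)-\Psi(e^{-s+\Psi(z)/2})$. Both $E(u_j,z_j,r_j)$ and $e^{-s_j+\Psi(z_j)/2}$ are at most $e^{-s_j/2}$, which is below $\delta$ when $s_j>\bar s$. The following identities therefore hold in a neighborhood of a given point:

- If $s_j>\bar s$ or $u_j<\delta$ at the point, then $\varphi(u_j,z_j,r_j)=\varphi^\circ(s_j,z_j)$.
- If $s_j>\bar s$ or $z_j<\delta$ at the point, then $\varphi^\circ(s_j,z_j)=\varphi^\circ(s_j,0)$.

Define $f_1^{[i]}$ and $f^{[i]}$ by replacing the term of level $j$ with $\varphi^\circ(s_j,z_j)$ for $j\le i$, and with $\varphi^\circ(s_j,0)$ for $j>i$. These functions depend only on $\theta_1,\dots,\theta_i$.

Fix the random choices of the algorithm. We may assume that it respects its budgets and outputs a point of $\mathcal K$ whatever answers it receives. In the *reference run*, round $i$ is answered according to $f^{[ik]}$. Let $\tilde x$ be the output of this run.

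The reference run does not depend on $\pi$. Its queries in round $i$ depend only on the first $(i-1)k$ bits of $\theta$. For $j>ik$, the label $\gamma_j'$ is uniform and independent of those bits. Since there are fewer than $d/k$ rounds, $\tilde x$ does not depend on $\theta_d$.

Call the reference run *bad* if one of the following occurs:

- A query or the output has a level $j$ with $s_j\le\bar s$ and $u_j\ge\delta$.
- A query in some round $i$ has a level $j>ik$ with $s_j\le\bar s$ and $z_j\ge\delta$.

By the counting bound above and a union bound, the run is bad with probability at most $2(\kappa^a+1)dM/2^k\le\delta$. If it is not bad, all its answers agree with those of $f$. The true run then coincides with it, and the true output $x$ satisfies $f_1(x)=f_1^{[d]}(\tilde x)$.

**The value of the output.** Choose a distribution of pairs $(\theta',\pi')$, depending only on $\tilde x$, such that $\tilde x\preceq y:=\mathbb E\,o^{\theta',\pi'}$. Then $\Pr[\theta'\ne\theta]\ge\frac12$, because $\theta_d$ is independent of $\theta'$.

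If $\theta'$ first differs from $\theta$ at position $j$, its label at level $j$ is $\gamma_j'$. Pairwise independence then gives $z_j(o^{\theta',\pi'})=1-p$. Hence
$$\mathbb E\sum_jz_j(y)\ge\frac{1-p}2.$$

The function $f_1^{[d]}$ is monotone and non-negative, and $s_j(y)=1$ for all $j$. For $z\in[0,1]$,
$$\varphi^\circ(1,z)\le1-e^{-1+\Psi(z)/2}\le1-\frac1e\Big(1+\frac z2-\delta\Big).$$
Adding the quadratic term and the contribution of bad runs, we obtain
$$\mathbb Ef_1(x)\le1-\frac1e-\frac{1-p}{4ed}+\frac\delta e+\delta+\delta(1+\delta)\le1-\frac1e-6\delta,$$
where we used $\frac{1-p}{4ed}\ge9\delta$. Therefore
$$\mathbb Ef(x)\le c\big(1-\tfrac1e-6\delta\big)+(1-c)(1+\delta)=1-\tfrac ce+(1-7c)\delta.$$

On the other hand, (15) gives $(1-\frac ce)\mathrm{OPT}\ge1-\frac ce+(1-4c)\delta$ for every $(\theta,\pi)$. The gap is at least $3c\delta=3\mu r_{\mathcal K}$. This holds on average over $(\theta,\pi)$ for every outcome of the algorithm's random choices. Hence it holds in expectation over those choices for at least one pair $(\theta,\pi)$. ∎
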